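\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{defAlph}{Definition}
\renewcommand{\thedefAlph}{\Alph{defAlph}}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newcommand{\PP}{{\bf P}}
\newcommand{\EE}{{\bf E}}
\newcommand{\one}{{\bf 1}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Extremal Indices of Factor-of-I.I.D.\ Fields\\ on Trees and Hyperbolic Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study maxima of random fields that are measurable equivariant functions of
independent labels on a non-elementary hyperbolic group, for instance on a regular tree
of degree $d\ge3$. We show that such fields need no mixing or anticlustering
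assumptions. If the number of exceedances in a large ball has bounded mean, it is close
in total variation to a compound Poisson variable. The error is a negative power of the
volume, uniformly over all these fields. We also prove that their extremal indices in
the series scheme are bounded away from zero, and we identify the best bound as an
expansion constant. For balls of the $d$-regular tree the possible indices fill exactly
the interval $[1-2/d,1]$, and every such field has a phantom distribution function. On
the integers, both the compound Poisson law and the positive lower bound fail.
\end{abstract}

\section{Introduction}

Lebedev \cite{Leb} extended the extremal index from stationary sequences to the series
scheme, in order to describe maxima over networks and family trees. For nonrandom series
sizes his two definitions of the index agree and take the following form.

\begin{defAlph}\label{defA}
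Let the variables $\xi_{n,g}$, $g\in V_n$, have distribution function $F_n$, where
$|V_n|\to\infty$, and let $M_n=\bigvee_{g\in V_n}\xi_{n,g}$. Suppose that for every
$s\in(0,1)$ there are levels $u_n$ with $F_n(u_n)^{|V_n|}\to s$ and
$\PP(M_n\le u_n)\to\psi(s)$. Then $\psi$ is the \emph{extremal function}. When
$\psi(s)=s^\theta$, the number $\theta$ is the \emph{extremal index}.
\end{defAlph}

The examples in \cite{Leb} show that in general $\psi$ may lie on either side of the
diagonal. For networks the index is computed there model by model, and it is conjectured
that it reflects clusters of exceedances, as it does for sequences.

For sequences, the cluster picture and the compound Poisson law for the number of
exceedances are proved under mixing conditions \cite{LLR,HHL,OB}. For lattice fields one
assumes mixing and anticlustering; see \cite{PW}. These conditions must be checked for
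each model, and they do not follow from the fact that the model is driven by independent
noise (Example~\ref{ex4.1}). The purpose of this paper is to show that on trees, and more
generally on hyperbolic groups, independent noise is enough.

Let $G$ be an infinite group with identity $e$ and a finite symmetric generating set. We
write $|g|$ for the word length, $\dist(g,h)=|g^{-1}h|$, $B_n=\{g:|g|\le n\}$, and
$S_n=\{g:|g|=n\}$. By the $d$-regular tree we mean a free product of copies of
$\mathbb Z$ and $\mathbb Z_2$ whose standard Cayley graph has degree $d\ge3$.

\begin{defAlph}\label{defB}
A random field $\{\xi_g\}_{g\in G}$ is a \emph{factor of i.i.d.}\ (briefly, a
\emph{factor}) if $\xi_g=f((x_{gh})_{h\in G})$, where the labels $x_h$ are independent
and identically distributed in a standard Borel space and $f$ is a real measurable
function.
\end{defAlph}

Thus every node computes its score by the same rule, and the rule may use the whole
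network; see \cite{Lyons} for a survey. We impose no continuity on $f$ and no bound on
its range of dependence. In the series scheme $f$ may change arbitrarily with $n$. For a
factor we denote by $F$ the distribution function of $\xi_e$, and we put $\bar F=1-F$ and
$M(V)=\bigvee_{g\in V}\xi_g$.

Our assumption concerns only the set over which the maximum is taken.

\begin{definition}\label{def1}
A finite nonempty set $V\subset G$ is \emph{exposed} with constants $C_0,\gamma>0$ if for
every integer $r\ge1$ there are sets $T_r(g)\subset G$, $g\in V$, such that:
\begin{itemize}
\item[(a)] $T_r(g)\cap T_r(g')=\emptyset$ whenever $\dist(g,g')>r$;
\item[(b)] for every $h\in G$ we have $\#\{g\in V:gh\notin T_r(g)\}\le\varepsilon_r|V|$,
where $\varepsilon_r=C_0e^{-\gamma r}$.
\end{itemize}
A sequence $V_n$ is \emph{exposed} if $|V_n|\to\infty$ and all $V_n$ are exposed with the
same constants.
\end{definition}

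We call $T_r(g)$ the territory of $g$. For a ball in a tree it consists of the vertices
that lie beyond $g$ or beyond its close relatives. Most points of the ball are near its
boundary, and most directions from such a point lead outwards. We show that balls and
spheres of every non-elementary hyperbolic group form exposed sequences.

The two main results hold along any exposed sequence, uniformly over all factors. First,
if $|V_n|\bar F(u)$ is bounded, then the exceedances of $u$ in $V_n$ form small, widely
separated clusters, and their number is asymptotically compound Poisson
(Theorem~\ref{th3.1}). Second, for all levels $u$,
\begin{equation}\label{main}
F(u)^{|V_n|}-o(1)\le\PP(M(V_n)\le u)\le F(u)^{\kappa(V_n)|V_n|}+o(1),
\end{equation}
where
\begin{equation}\label{kappa}
\kappa(V)=\inf\left\{\frac{|VW|}{|V|\,|W|}:\ W\subset G,\ 0<|W|<\infty\right\},
\qquad VW=\{gh:g\in V,\ h\in W\}.
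\end{equation}
The numbers $\kappa(V_n)$ stay away from zero, and both bounds are attained
(Theorem~\ref{th4.1}). For example, no factor on the $3$-regular tree has extremal index
below $1/3$ along balls.

Two lines of earlier work are closest to ours. The first concerns fields of a special
form. Sarkar and Roy \cite{SR} studied symmetric stable fields on free groups. In the
dissipative case they obtained a cluster Poisson limit in which the boundary of the ball
thins the clusters. Athreya, Mj, and Roy \cite{AMR} treated the growth of maxima of
stable fields on hyperbolic and other groups. These arguments use the integral
representation of a stable field.

The second line concerns general factors. On the tree, correlations at distance $k$ are
$O(k(d-1)^{-k/2})$ \cite{BSV}. For two typical points of $B_n$, at a level with
$\bar F(u)\asymp1/|B_n|$, this allows a joint exceedance to be about $n$ times more likely
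than under independence, so it gives no limit law. Cs\'oka, Harangi, and Vir\'ag
\cite{CHV} proved sharp entropy inequalities for factors in terms of expansion constants
such as \eqref{kappa}. From them we take the idea of distributing the information in a
score among the labels, and also the level-set argument in \eqref{layer}. We measure the
information by F\"ollmer's drift \cite{Fol,Lehec}, which allows us to follow it along
each realization. To our knowledge, no Poisson-type law and no positive lower bound for
the extremal index were known for general factors, even on a tree.

Section~\ref{sec2} collects the properties of exposed sets and of drifts.
Section~\ref{sec3} contains the compound Poisson law and Section~\ref{sec4} the range of
the index. In Section~\ref{sec5} we apply the results to a fixed field on a tree.

\section{Basic Properties of Exposed Sets and Drifts}\label{sec2}

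We begin with the geometry.

\begin{property}\label{pr1}
In a non-elementary hyperbolic group, with any finite symmetric generating set, the
sequences $B_n$ and $S_n$ are exposed.
\end{property}

\begin{proof}
We use two known facts. By Coornaert's theorem \cite[Th\'eor\`eme~7.2]{Coo}, there are
$\alpha,C>0$ with $C^{-1}e^{\alpha n}\le|B_n|\le Ce^{\alpha n}$ for all $n\ge0$. By
hyperbolicity, there is an integer $\delta$ with the following property. In any geodesic
triangle, take two points on the sides issuing from a vertex, at equal distances from it.
If this distance does not exceed the Gromov product at that vertex, the points are within
$\delta$ of each other.

For each $y\in G$ fix a geodesic $[e,y]$, and let $\pi(y)$ be its vertex at distance
$n\wedge|y|$ from $e$. Put $T_r(g)=\{y:\dist(\pi(y),g)\le r/2\}$. Then (a) holds.

Fix $h$. For $g\in B_n$ put $y=gh$ and $t=(|g|+|h|-|gh|)/2$, the Gromov product at $g$ in
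the triangle $e,g,y$. Some point $z\in[e,y]$ is within $t+\delta$ of $g$. Also
$\dist(z,\pi(y))\le\bigl||z|-n\bigr|\le t+\delta+n-|g|$. Hence
\[
\dist(\pi(y),g)\le2t+2\delta+n-|g|.
\]
For an integer $k\ge0$, the fraction of $g\in B_n$ with $n-|g|\ge k$ is
$O(e^{-\alpha k})$. Next, $t$ is also the Gromov product at $e$ in the triangle
$e,g^{-1},h$. If $t\ge k$, then $g^{-1}$ is within $n-k+\delta$ of the $k$th vertex of
$[e,h]$. The fraction of such $g$ is again $O(e^{-\alpha k})$, uniformly in $h$ and $n$.
For all other $g$ we have $\dist(\pi(gh),g)\le3k+2\delta$. This gives (b) with
$\gamma=\alpha/6$.

A subset containing a fixed positive proportion of an exposed set is exposed, with the
same territories and a larger $C_0$. Since $|S_{n+m}|\le|S_n||S_m|$, Fekete's lemma gives
$|S_n|\ge e^{\alpha n}\ge|B_n|/C$. So the spheres are exposed too.
\end{proof}

\begin{property}\label{pr2}
For an exposed sequence, $\inf_n\kappa(V_n)>0$. On the $d$-regular tree,
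$\kappa(B_n)=(d-1)^n/|B_n|$, which decreases to $1-2/d$, and $\kappa(S_n)=1-1/d$ for
$n\ge1$.
\end{property}

\begin{proof}
Choose $r$ with $\varepsilon_r\le1/2$. At least half of the pairs $(g,h)\in V_n\times W$
satisfy $gh\in T_r(g)$. By (a), at most $|B_r|$ of these pairs have the same product.
Thus $\kappa(V_n)\ge1/(2|B_r|)$.

On the tree, $(S_nW)^{-1}=W^{-1}S_n$ is the set of vertices at distance $n$ from some
point of $W^{-1}$. Orient the tree towards a fixed end. Each vertex has $(d-1)^n$
descendants of generation $n$, and distinct vertices have disjoint sets of them. Hence
$|B_nW|\ge|S_nW|\ge(d-1)^n|W|$. For $W=B_m$ we have
$|B_nW|/|W|=|B_{n+m}|/|B_m|\to(d-1)^n$ as $m\to\infty$. It remains to substitute
$|S_n|=d(d-1)^{n-1}$ and $|B_n|=(d(d-1)^n-2)/(d-2)$.
\end{proof}

We turn to the labels. A random element of a standard Borel space can be realized as a
function of a Brownian path. We may therefore assume that the labels are independent
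standard Brownian motions $\beta(h)$, $h\in G$, on the time interval $[0,1]$. Let
$\mathcal F_t$ be their augmented filtration. For an event $A$ its translate is
$gA=\{(\beta(gh))_{h\in G}\in A\}$.

By the martingale representation theorem,
\[
m^A_t=\PP(A\mid\mathcal F_t)=\PP(A)+\int_0^t\sigma^A_s\cdot d\beta_s,
\]
where $\sigma^A$ is a predictable process with values in $\ell^2(G)$. The continuous
martingale $m^A$ is absorbed at zero, and on $A$ it never reaches zero. The \emph{drift}
of $A$ is $a^A=\sigma^A/m^A$, with the convention $0/0=0$. For such processes we write
$\langle a,a'\rangle=\int_0^1a_t\cdot a'_t\,dt$ and $\|a\|^2=\langle a,a\rangle$. Put
\[
q^A(h)=\int_0^1a^A_t(h)^2\,dt,\qquad
I_A(h)=\EE[q^A(h);A]=\EE\int_0^1m^A_t\,a^A_t(h)^2\,dt .
\]
We regard $I_A$ as a measure on $G$.

\begin{property}\label{pr3}
If $\PP(A)=p>0$, then $I_A(G)=\EE[\|a^A\|^2;A]=2p\ln(1/p)$. If $A$ and $A'$ are disjoint,
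then $I_{A\cup A'}\le I_A+I_{A'}$ pointwise.
\end{property}

\begin{proof}
For $k>1/p$ let $\zeta_k=1\wedge\inf\{t:m^A_t\le1/k\}$. By It\^o's formula,
\[
\EE\,m^A_{\zeta_k}\ln m^A_{\zeta_k}-p\ln p
=\frac12\,\EE\int_0^{\zeta_k}m^A_t|a^A_t|^2\,dt .
\]
Since $m^A_{\zeta_k}\in\{1/k,1\}$, the first term tends to zero as $k\to\infty$. This
proves the first assertion. For disjoint events both $m$ and $\sigma$ are additive, and
$(\sigma+\sigma')^2/(m+m')\le\sigma^2/m+\sigma'^2/m'$.
\end{proof}

\begin{property}\label{pr4}
Let $A$ and $A'$ have probabilities $p,p'>0$ and drifts $a,a'$. For $s,s'\ge0$,
\begin{equation}\label{hell}
\EE\Bigl[\exp\Bigl\{\tfrac12\bigl(s\|a\|^2+s'\|a'\|^2-\|sa+s'a'\|^2\bigr)\Bigr\};
A\cap A'\Bigr]\le p^s(p')^{s'}.
\end{equation}
In particular, with $\ell=\ln(1/p)$,
\begin{gather}
\PP\bigl(A\cap A'\cap\{\langle a,a'\rangle\le y\}\bigr)\le pp'e^{y},
\qquad y\in\mathbb R,\label{pair}\\
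\EE[\|a-a'\|^2;A\cap A']\le8\sqrt{pp'},\label{close}\\
\EE[(\|a\|^2-2\ell)_+;A]\le4p\sqrt\ell\qquad\text{if }\ell\ge1.\label{conc}
\end{gather}
\end{property}

\begin{proof}
Stop when $m^A$ or $m^{A'}$ first reaches $1/k$. Up to this time,
\[
(m^A_t)^s(m^{A'}_t)^{s'}
\exp\Bigl\{\frac12\int_0^t\bigl(s|a|^2+s'|a'|^2-|sa+s'a'|^2\bigr)\Bigr\}
\]
equals $p^s(p')^{s'}$ times the stochastic exponential of $\int(sa+s'a')\cdot d\beta$.
So it is a nonnegative supermartingale. On $A\cap A'$ no stopping occurs for large $k$,
and both martingales end at $1$. Fatou's lemma gives \eqref{hell}.

For $s=s'=1$ the exponent in \eqref{hell} is $-\langle a,a'\rangle$, which gives
\eqref{pair}. For $s=s'=1/2$ it is $\|a-a'\|^2/8$, which gives \eqref{close}. Finally,
take $A'=A$, $s'=0$, and $s=1-\eta$ with $\eta=\ell^{-1/2}$. For
$Y=(1-\eta)\|a\|^2/2-\ell$ we obtain $\EE[e^{\eta Y}\mid A]\le1$, so
$\EE[Y_+\mid A]\le1/\eta$. Adding $\eta\,\EE[\|a\|^2/2\mid A]=\eta\ell$ gives
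\eqref{conc}.
\end{proof}

\begin{property}\label{pr5}
For any event $A$ we have $I_{gA}(gh)=I_A(h)$. If $V$ is exposed, then
\[
\sum_{g\in V}I_{gA}(G\setminus T_r(g))\le\varepsilon_r|V|\,I_A(G).
\]
\end{property}

\begin{proof}
Translations preserve the law of $\beta$ and the filtration, and the martingale
representation is unique. This gives the identity. Hence the sum equals
$\sum_hI_A(h)\,\#\{g\in V:gh\notin T_r(g)\}$, and (b) applies.
\end{proof}

These properties are used as follows. Property~\ref{pr3} says that an event of
probability about $1/|V|$ has information of order only $\ln|V|$ per occurrence, however
complicated the event is. Property~\ref{pr5} says that, on average over $g$, almost all
of this information comes from the territory of $g$. Property~\ref{pr4} is a form of the
classical Hellinger process computation \cite[ch.~IV]{JS}. It shows that two rare events
with nearly orthogonal drifts seldom occur together.

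\section{The Compound Poisson Law}\label{sec3}

Fix a factor, a finite set $V$, a level $u$, and an integer $\rho\ge1$. An
\emph{exceedance} is a point $g\in V$ with $\xi_g>u$. Let $N$ be the number of
exceedances, and let $K_g$ be the number of those within distance $\rho$ of $g$. Put
\begin{equation}\label{lambda}
\lambda_k=\frac1k\sum_{g\in V}\PP(\xi_g>u,\ K_g=k),\qquad
\lambda=\sum_{k\ge1}\lambda_k=\sum_{g\in V}\EE\Bigl[\frac1{K_g};\ \xi_g>u\Bigr].
\end{equation}
Note that $\sum_kk\lambda_k=|V|\bar F(u)$. Let $\Pi_k$ be independent Poisson variables
with means $\lambda_k$.

\begin{theorem}\label{th3.1}
Let $V$ be exposed with constants $C_0,\gamma$, and let $\tau\ge1$. There are $C,c>0$,
depending only on $|B_1|$, $C_0$, $\gamma$, and $\tau$, with the following property. For
every factor, every level with $|V|\bar F(u)\le\tau$, and every integer
$1\le\rho\le c\ln|V|$,
\[
d_{\rm TV}\Bigl(N,\ \sum_{k\ge1}k\,\Pi_k\Bigr)\le Ce^{-c\rho},
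\qquad\text{and hence}\qquad
|\PP(M(V)\le u)-e^{-\lambda}|\le Ce^{-c\rho}.
\]
Moreover, with probability at least $1-Ce^{-c\rho}$ the exceedances split into clusters of
diameter at most $\rho$, at distances greater than $c\ln|V|$ from one another.
\end{theorem}

Taking $\rho$ proportional to $\ln|V|$ makes the error a negative power of $|V|$. Taking
$\rho$ large but fixed shows that the cluster diameters are bounded in probability.

\begin{proof}
Write $v=|V|$, $L=\ln v$, $A=\{\xi_e>u\}$, $p=\PP(A)$, and $\ell=\ln(1/p)$. Let $a_g$ and
$q_g$ denote $a^{gA}$ and $q^{gA}$. By increasing $C$ we may assume that $v$ is large. If
$p<v^{-2}$, then both variables in the theorem vanish with probability at least $1-1/v$.
So we may assume that $\ell\le2L$.

Put $r=\lfloor L/(8\ln|B_1|)\rfloor$ and $\gamma'=\gamma/(8\ln|B_1|)$. Then
$|B_{2r}|\le v^{1/4}$ and $\varepsilon_r\le Cv^{-\gamma'}$. We take $c$ so small that
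$\rho\le r$ and $|B_\rho|\le v^{\gamma'/8}$.

We shall use twice the following consequence of the Cauchy--Schwarz inequality. If $T$
and $T'$ are disjoint subsets of $G$ and $y,y'\in\ell^2(G)$, then
\begin{equation}\label{split}
|y\cdot y'|\le|y\one_{G\setminus T}|\,|y'|+|y|\,|y'\one_{G\setminus T'}|.
\end{equation}

\emph{Step 1. Clusters are small.} Call an exceedance $g$ \emph{regular} if
\[
\|a_g\|^2\le L/\sqrt{\varepsilon_\rho},\qquad
\sum_{h\notin T_\rho(g)}q_g(h)\le\sqrt{\varepsilon_\rho}\,L/16 .
\]
We have $vI_A(G)=2vp\ell\le4\tau L$. By Property~\ref{pr5} and Markov's inequality, the
expected number of exceedances that are not regular is at most
$68\tau\sqrt{\varepsilon_\rho}$.

If $g$ and $g'$ are regular and $\dist(g,g')>\rho$, then \eqref{split} gives
$\langle a_g,a_{g'}\rangle\le L/2$. By \eqref{pair}, a given pair at distance greater than
$\rho$ therefore consists of two regular exceedances with probability at most
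$p^2v^{1/2}$. At most $v^{5/4}$ ordered pairs in $V$ are within distance $2r$.

Call an exceedance $g$ \emph{exceptional} if it is not regular, or if it is regular and
there is a regular exceedance $g'$ with $\rho<\dist(g,g')\le2r$. The number $X$ of
exceptional exceedances satisfies
\begin{equation}\label{EX}
\EE X\le68\tau\sqrt{\varepsilon_\rho}+\tau^2v^{-1/4}.
\end{equation}
Suppose that $X=0$. Since $2\rho\le2r$, being within distance $\rho$ is then an
equivalence relation on the exceedances, and its classes are more than $2r$ apart. This
proves the last assertion of the theorem.

We also record that, for every $g\in V$,
\begin{equation}\label{local}
\sum_{g'\in V\cap gB_r}\frac{\one\{\xi_{g'}>u\}}{K_{g'}}\le1+X .
\end{equation}
Indeed, the exceptional points contribute at most $X$. The other exceedances in $gB_r$
are pairwise within distance $\rho$, so each has $K_{g'}$ at least equal to their number.

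\emph{Step 2. Distant clusters barely interact.} Consider the indices $i=(g,k)$, with
$g\in V$, for which the event $D_i=gA\cap\{K_g=k\}$ has positive probability. We call
$g_i=g$ the location of $i$. Put
\[
m_i(t)=k^{-1}\PP(D_i\mid\mathcal F_t),\qquad b_i=a^{D_i},\qquad
b_i^{\rm out}=b_i\one_{G\setminus T_r(g_i)} .
\]
Thus $dm_i=m_i\,b_i\cdot d\beta$.

The events $D_i$ are not translates of one event, because they depend on the shape of $V$
near $g_i$. To handle this, partition $A$ into the events
$A^U=\{\{h\in B_\rho:\xi_h>u\}=U\}$, where $e\in U\subset B_\rho$. There are at most
$2^{|B_\rho|}$ of them. By Property~\ref{pr3} and the concavity of the logarithm,
\[
v\sum_UI_{A^U}(G)\le2vp\,(\ell+|B_\rho|\ln2)\le J:=2\tau(2L+|B_\rho|).
\]
For fixed $g$ the events $D_{(g,k)}$ are unions of disjoint families of the events $gA^U$.
Hence $\sum_kI_{D_{(g,k)}}\le\sum_UI_{gA^U}$, and Property~\ref{pr5} gives
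\begin{equation}\label{info}
\EE\int_0^1\sum_im_i|b_i|^2\,dt\le J,\qquad
\EE\int_0^1\sum_im_i|b_i^{\rm out}|^2\,dt\le\varepsilon_rJ .
\end{equation}

Define the total mass and the local masses by
\[
\Sigma_t=\sum_im_i(t),\qquad
\Sigma_t(g)=\sum_{i:\ \dist(g_i,g)\le r}m_i(t),\quad g\in V.
\]
Put $w_*=e^8$ and $Q=\gamma'L/(8w_*)$. Let $\zeta$ be the first time at which
$\Sigma_t\ge Q$ or $\max_g\Sigma_t(g)\ge2$, and let $\zeta=1$ if there is no such time.
Initially $\Sigma_0=\lambda\le\tau<Q$ and $\Sigma_0(g)\le|B_r|p\le\tau v^{-3/4}<2$. By
continuity, $\Sigma_t\le Q$ and $\Sigma_t(g)\le2$ for $t\le\zeta$.

Call two indices \emph{distant} if their locations are more than $r$ apart. By
\eqref{split} and the Cauchy--Schwarz inequality,
\[
\sum_{i,j\ \rm distant}m_im_j|b_i\cdot b_j|
\le2\,\Sigma_t\Bigl(\sum_im_i|b_i^{\rm out}|^2\Bigr)^{1/2}
\Bigl(\sum_jm_j|b_j|^2\Bigr)^{1/2}.
\]
Together with \eqref{info}, this yields
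\begin{equation}\label{cov}
\EE\int_0^\zeta\sum_{i,j\ \rm distant}m_im_j|b_i\cdot b_j|\,dt
\le2QJ\sqrt{\varepsilon_r}\le CLv^{-3\gamma'/8}.
\end{equation}

\emph{Step 3. An approximate martingale.} For complex weights with $|w_i|\le w_*$ put
\[
Z_t(w)=\sum_{\mathcal I}\ \prod_{i\in\mathcal I}w_im_i(t),
\]
where $\mathcal I$ runs over all sets of pairwise distant indices, including the empty
set. This polynomial is affine in each $m_i$. Its mixed derivative in $m_i$ and $m_j$
vanishes unless $i$ and $j$ are distant. For $t\le\zeta$ that derivative is bounded in
modulus by $w_*^2e^{w_*Q}=w_*^2v^{\gamma'/8}$. The martingales $m_i$ are bounded, so
It\^o's formula and \eqref{cov} give
\[
|\EE Z_\zeta(w)-Z_0(w)|\le Cv^{-\gamma'/8}.
\]
Expand $\exp\{\sum_iw_im_i(0)\}$ as a sum over ordered tuples of indices. The tuples of
pairwise distant indices give $Z_0(w)$. The others contribute at most
\[
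\sum_{k\ge2}\frac{w_*^k}{k!}\binom k2\lambda^{k-1}\max_g\Sigma_0(g)\le Cv^{-3/4}
\]
in modulus. Consequently,
\begin{equation}\label{approx}
\Bigl|\EE Z_\zeta(w)-\exp\Bigl\{\sum_iw_im_i(0)\Bigr\}\Bigr|\le Cv^{-c}.
\end{equation}

We first apply this with all $w_i=w_*$. Put $j=\lfloor\Sigma_\zeta/2\rfloor$. When
pairwise distant indices are chosen one after another, each choice excludes mass at most
$2$. So for $k\le j$ the ordered $k$-tuples of pairwise distant indices have total mass at
least $\prod_{l=0}^{k-1}(\Sigma_\zeta-2l)\ge2^kj!/(j-k)!$. Therefore
$Z_\zeta(w)\ge(1+2w_*)^j\ge e^{4\Sigma_\zeta-8}$, and \eqref{approx} gives
\begin{equation}\label{expm}
\EE e^{4\Sigma_\zeta}\le C .
\end{equation}

\emph{Step 4. Removing the stopping.} The left side of \eqref{local} is $\Sigma_1(g)$.
Hence $\max_g\Sigma_t(g)\le1+\EE[X\mid\mathcal F_t]$. By Doob's maximal inequality, some
local mass reaches $2$ with probability at most $\EE X$. By \eqref{expm},
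$\PP(\Sigma_\zeta\ge Q)\le Ce^{-4Q}$. In view of \eqref{EX}, the event
$\Omega_0=\{\zeta=1,\ X=0\}$ satisfies $\PP(\Omega_0^c)\le Ce^{-c\rho}$.

Now let $|z|=1$ and $w_{(g,k)}=z^k-1$. On $\Omega_0$ the clusters have diameter at most
$r$ and are more than $r$ apart. So a set of exceedances is pairwise distant exactly when
it has at most one point in each cluster. Each point of a cluster of size $k$ carries
mass $1/k$. Thus, on $\Omega_0$,
\[
Z_\zeta(w)=\prod_{\text{clusters }U}
\Bigl(1+|U|\,\frac{z^{|U|}-1}{|U|}\Bigr)=z^N .
\]
In all cases $|Z_\zeta(w)|\le e^{2\Sigma_\zeta}$. From \eqref{approx}, \eqref{expm}, and
the Cauchy--Schwarz inequality we obtain
\[
\Delta:=\sup_{|z|=1}\Bigl|\EE z^N-\exp\Bigl\{\sum_k\lambda_k(z^k-1)\Bigr\}\Bigr|
\le Ce^{-c\rho}.
\]
By Fourier inversion, the probabilities that $N$ and $\sum_kk\Pi_k$ take any given value
differ by at most $\Delta$. Both variables have mean at most $\tau$. So their total
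variation distance is at most $(j+1)\Delta+\tau/j$ for every integer $j\ge1$. Optimizing
over $j$ and decreasing $c$ completes the proof.
\end{proof}

In the approximating law the mean cluster size is $|V|\bar F(u)/\lambda$, while
$\PP(M(V)\le u)$ is close to $e^{-\lambda}$. Thus the interpretation of $1/\theta$ as a
mean cluster size, suggested for network models in \cite{Leb}, is valid for all factors
on exposed sequences. The clusters are counted inside $V$.

\section{The Range of the Extremal Index}\label{sec4}

Theorem~\ref{th3.1} bounds the cluster diameters in probability, which already keeps the
index away from zero. We now find the exact bound.

\begin{theorem}\label{th4.1}
Let $V_n$ be an exposed sequence. Then \eqref{main} holds uniformly over all factors and
all levels $u$.

Suppose also that $\kappa(V_n)\to\kappa$, and consider the series schemes in which
$\{\xi_{n,g}\}_{g\in G}$ is a factor for each $n$. Then $\kappa>0$, every extremal function
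satisfies $s\le\psi(s)\le s^\kappa$, and the set of extremal indices is exactly
$[\kappa,1]$. On the $d$-regular tree this set is $[1-2/d,1]$ for balls and $[1-1/d,1]$
for spheres.
\end{theorem}

\begin{proof}
Let $V=V_n$, and keep the notation $v,A,p,\ell,a_g,q_g$ of the preceding proof. Fix $\tau$
and $\rho$, and suppose first that $0<vp\le\tau$. We claim that, for $\ell\ge1$,
\begin{equation}\label{gap}
vp\Bigl(\kappa(V)-\frac{2+4|B_\rho|}{\sqrt\ell}\Bigr)\le\lambda\le vp .
\end{equation}
The upper bound is clear from \eqref{lambda}.

For the lower bound, order $V$ uniformly at random, independently of the labels. Call an
exceedance \emph{leading} if it precedes all other exceedances within distance $\rho$.
Given the labels, an exceedance $g$ is leading with probability $1/K_g$. Every exceedance
is joined to a leading one by a chain of distinct exceedances with steps of length at
most $\rho$. Hence, for every $h\in G$,
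\begin{equation}\label{chain}
\max_{g\in V}q_g(h)\one_{gA}\le\sum_{g\ \rm leading}q_g(h)
+\sum_{\substack{g,g'\in V\\ \dist(g,g')\le\rho}}
|q_g(h)-q_{g'}(h)|\,\one_{gA\cap g'A}.
\end{equation}
We sum over $h$ and take expectations. The left side gives at least
\begin{equation}\label{layer}
\sum_h\max_{g\in V}I_A(g^{-1}h)=\int_0^\infty|VW_t|\,dt
\ge\kappa(V)\,v\int_0^\infty|W_t|\,dt=2\kappa(V)\,vp\ell,
\end{equation}
where the sets $W_t=\{h:I_A(h)>t\}$ are finite for $t>0$. By \eqref{conc}, the first sum
on the right of \eqref{chain} gives
\[
\sum_{g\in V}\EE\bigl[\|a_g\|^2/K_g;\ gA\bigr]\le2\ell\lambda+4vp\sqrt\ell .
\]
For the second sum we use
$\sum_h|q_g(h)-q_{g'}(h)|\le\|a_g-a_{g'}\|\,(\|a_g\|+\|a_{g'}\|)$. By \eqref{close} and
Property~\ref{pr3}, each pair contributes at most
$\sqrt{8p}\cdot2\sqrt{2p\ell}=8p\sqrt\ell$. There are at most $v|B_\rho|$ pairs. Division
by $2\ell$ proves \eqref{gap}.

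We have $\ell\ge\ln(v/\tau)\to\infty$. Combine \eqref{gap} with Theorem~\ref{th3.1}, and
let first $n\to\infty$ and then $\rho\to\infty$. This proves \eqref{main} uniformly for
$vp\le\tau$, the case $p=0$ being trivial.

If $vp>\tau$, then $F(u)^v\le e^{-\tau}$. Choose an event $A'\subset A$ of probability
$\tau/v$. The field $\one_{gA'}$ is a factor, so the case already proved gives
$\PP(M(V)\le u)\le e^{-\kappa(V)\tau}+o(1)$. Since $\tau$ is arbitrary and
$\inf_n\kappa(V_n)>0$, we obtain \eqref{main} for all levels. The bounds on $\psi$ follow.

It remains to attain the indices. Choose finite sets $W_n$ with
$|V_nW_n|/(|V_n||W_n|)\to\kappa$. Let $x_g$ and $y_g$, $g\in G$, be independent and
uniform on $(0,1)$. For $t\in[0,1]$ put
\[
\xi_{n,g}=x_g^{1/t}\vee\bigvee_{h\in W_n}y_{gh}^{|W_n|/(1-t)},
\]
where an infinite power is read as zero. These variables are uniform on $(0,1)$, and
$\PP(M_n\le u)=u^{t|V_n|+(1-t)|V_nW_n|/|W_n|}$. The extremal index is $t+(1-t)\kappa$.
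The values for the tree come from Properties~\ref{pr1} and~\ref{pr2}.
\end{proof}

The next two examples show that neither the geometric assumption nor the factor
assumption can be dropped.

\begin{example}\label{ex4.1} \textbf{Factors on the integers.}
Let $V_n=\{1,\ldots,n\}\subset\mathbb Z$. Mark each integer independently with probability
$n^{-2}$, and attach an independent uniform variable on $[0,1]$ to each mark. For
$g\in\mathbb Z$ let $j_g$ be the distance to the nearest mark on its left, and let $U_g$ be
the variable attached to that mark. With probability tending to $1$ there is no mark in
$V_n$. Thus the factor $\xi_{n,g}=U_g$ has extremal index $0$.

Now let $\xi_{n,g}$ be the fractional part of $U_g+j_g/n$. With probability tending to $1$
its values on $V_n$ are equally spaced, so $\psi(s)=(1+\ln s)_+<s$. For $0<\tau<1$ the
number of exceedances of $1-\tau/n$ has a Bernoulli limit, which is not compound Poisson.
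\end{example}

\begin{example}\label{ex4.2} \textbf{An ergodic field on a tree.}
Let $G$ be free of rank $2$, and let $\varphi:G\to\mathbb Z$ map both generators to $1$.
Put $\xi_g=x_{\varphi(g)}$, where $x_k$, $k\in\mathbb Z$, are independent and uniform.
This field is stationary and ergodic. It takes only $2n+1$ different values on $B_n$, so
its extremal index is $0$.
\end{example}

\section{Applications to Tree Network Models}\label{sec5}

We now fix one factor on the $d$-regular tree and let the ball grow. A distribution
function $\Phi$ is called a \emph{phantom distribution function} (compare \cite{OB}) if
\begin{equation}\label{phantom}
\sup_u\bigl|\PP(M(B_n)\le u)-\Phi(u)^{|B_n|}\bigr|\to0 .
\end{equation}

Seen from a typical one of its points, a large ball looks like a random horoball. Let
$e=\omega_0,\omega_1,\ldots$ be a uniformly random geodesic ray. Let $Y$ be independent of
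it, with $\PP(Y=j)=(d-2)(d-1)^{-j-1}$, $j\ge0$. Put
$\mathcal H=\bigcup_k\omega_kB_{k+Y}$, and take $\mathcal H$ independent of the field.
When $\bar F(u)>0$, define
\[
\theta_\rho(u)=\EE\Bigl[\frac1{\#\{h\in\mathcal H\cap B_\rho:\xi_h>u\}}
\Bigm|\xi_e>u\Bigr].
\]
Let $x_F$ be the right endpoint of $F$.

\begin{theorem}\label{th5.1}
Consider any factor on the $d$-regular tree.
\begin{itemize}
\item[\rm(1)] It has a phantom distribution function $\Phi$ with
$F\le\Phi\le F^{1-2/d}$.
\item[\rm(2)] Suppose that $F$ is continuous, and that for every finite nonempty
$U\subset G$ the ratio $\PP(M(U)>u)/\bar F(u)$ has a limit as $u\uparrow x_F$. Then the
extremal index along balls exists, it is determined by these limits, and
\[
\theta=\lim_{\rho\to\infty}\ \lim_{u\uparrow x_F}\theta_\rho(u)\in[1-2/d,1].
\]
In this case one can take $\Phi=F^\theta$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $g$ be uniform on $B_n$. Then $n-|g|$ converges in distribution to $Y$. Given
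$|g|\ge\rho$, the first $\rho$ steps of the geodesic $[e,g^{-1}]$ are uniform and
independent of $|g|$. The set $g^{-1}B_n$ is the ball of radius $n$ about $g^{-1}$. So
$g^{-1}B_n\cap B_\rho$ converges in distribution to $\mathcal H\cap B_\rho$. By
stationarity and \eqref{lambda}, $\lambda/(|B_n|\bar F(u))-\theta_\rho(u)\to0$ uniformly
in $u$. Theorem~\ref{th3.1} now gives, for each $\tau\ge1$,
\begin{equation}\label{double}
\lim_{\rho\to\infty}\limsup_{n\to\infty}\ \sup_{u:\ 0<|B_n|\bar F(u)\le\tau}
\bigl|\PP(M(B_n)\le u)-F(u)^{\theta_\rho(u)|B_n|}\bigr|=0 .
\end{equation}

(1) Put $\kappa=1-2/d$, so that $\kappa\le\kappa(B_n)$. Choose $\rho_j$ and an increasing
sequence $n_j$ such that the supremum in \eqref{double}, with $\tau=j$ and $\rho=\rho_j$,
is at most $1/j$ for $n\ge n_j$. If $\bar F(u)>0$, let $j(u)$ be the largest $j$ with
$j|B_{n_j}|\bar F(u)\le1$, and put $\theta(u)=\kappa\vee\theta_{\rho_{j(u)}}(u)$. If
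$\bar F(u)=0$ or there is no such $j$, put $\theta(u)=1$.

We claim that \eqref{phantom} holds for the function $\Psi(u)=F(u)^{\theta(u)}$. It is
enough to consider levels $u_n$ with $|B_n|\bar F(u_n)\to t\in[0,\infty]$, possibly along
a subsequence. For $t=0$ both terms tend to $1$. For $t=\infty$ both tend to $0$, by
\eqref{main}. For $0<t<\infty$ we have $j=j(u_n)\to\infty$, so eventually
$1/j<|B_n|\bar F(u_n)\le j$. The left inequality forces $n\ge n_j$. Hence the
approximation with exponent $\theta_{\rho_j}(u_n)$ has error at most $1/j$. By
\eqref{main}, raising this exponent to $\kappa$, when it is smaller, adds only $o(1)$ to
the error. This proves the claim.

The function $\PP(M(B_n)\le u)$ is nondecreasing and right-continuous in $u$. So the
uniform approximation is preserved when $\Psi$ is replaced by the right-continuous
version $\Phi$ of $u\mapsto\inf_{u'\ge u}\Psi(u')$. Since $F\le\Phi\le F^\kappa$, the
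function $\Phi$ is a distribution function.

(2) By inclusion--exclusion, the assumed limits determine a limit for the conditional law
of $\{h\in B_\rho:\xi_h>u\}$ given $\xi_e>u$. Thus $\theta_\rho(u)$ converges as
$u\uparrow x_F$. Its limit is nonincreasing in $\rho$, so $\theta$ is well defined. By
\eqref{double}, $\PP(M(B_n)\le u_n)\to e^{-\theta t}$ whenever
$|B_n|\bar F(u_n)\to t\in(0,\infty)$. Theorem~\ref{th4.1} gives $\theta\ge1-2/d$. The cases
$t=0$ and $t=\infty$ are treated as in part (1), and \eqref{phantom} follows with
$\Phi=F^\theta$.
\end{proof}

Part (1) shows that the maxima of any factor over balls of the tree have the same limit
laws, under the same normalizations, as the maxima of $|B_n|$ independent variables with
distribution $\Phi$. Part (2) also covers balls of random radius $R_n$, if $R_n$ is
independent of the field and tends to infinity in probability. Indeed, conditioning on
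$R_n$ gives
\[
\sup_u\bigl|\PP(M(B_{R_n})\le u)-\EE F(u)^{\theta|B_{R_n}|}\bigr|\to0,
\]
which is the relation required in the second definition of the index in \cite{Leb}.

\begin{example}\label{ex5.1} \textbf{Aggregate activity.}
Let the labels $x_g\ge0$ have a continuous distribution with a regularly varying tail.
Let $\xi_g=\sum_{h\in B_R}x_{gh}$ be the total activity within distance $R$ of $g$. A
large value of such a sum is due to one large term, so
$\PP(M(U)>u)/\bar F(u)\to|UB_R|/|B_R|$. The moving maximum $\bigvee_{h\in B_R}x_{gh}$ has
the same limits, and its maximum over $B_n$ is the maximum of $|B_{n+R}|$ independent
labels. By Theorem~\ref{th5.1}(2),
\[
\theta=\lim_{n\to\infty}\frac{|B_{n+R}|}{|B_n|\,|B_R|}=\frac{(d-1)^R}{|B_R|}.
\]
For $R=1$ this is $(d-1)/(d+1)$. For the maximum over a whole finite network, the index in
\cite[Section~3]{Leb} is the reciprocal of the mean neighbourhood size, which would be
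$1/(d+1)$ here. The two differ because a ball contains only a small part of most of the
clusters that it meets. As $R\to\infty$ the index decreases to $1-2/d$. So aggregation
over a long range is asymptotically the strongest dependence that a factor can have.
\end{example}

\section{Conclusion}

For factors of i.i.d.\ on exposed sequences of sets, the compound Poisson law and the
cluster interpretation of the extremal index hold without further conditions on the
dependence. The index lies between a positive expansion constant and $1$, and this range
is exact. These statements cover balls and spheres in all non-elementary hyperbolic
groups.

The proofs use the homogeneity of the graph. They do not cover Galton--Watson trees or
random graphs with power-law degrees. Nor do they cover the heredity model of
\cite[Section~4]{Leb}, where the direction to the ancestors is distinguished and the
index can be arbitrarily small. It is natural to ask for which other nonamenable groups
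all rare events are compound Poisson along balls. Groups with the rapid decay property
would be the next class to examine.

\end{document}
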